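# Wasserstein Survival Regression without Subgroups: Minimax Rates under Smooth Covariate Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein-Kaplan-Meier regression fits a linear model to the quantile functions of subgroup survival distributions. Its theory needs subgroups of growing size, and continuous covariates provide none. We determine how well the same regression function can be estimated from one right-censored observation at each of $n$ covariate values in $[0,1]^d$. The linear model need not hold. We assume that survival and censoring depend on the covariates with smoothness $s$, in an averaged Hölder sense, and that the probability of remaining at risk until a fixed horizon is bounded below.

Suppose that the survival densities are bounded below, and that covariate smoothness of these densities and of the censoring survival functions is measured in a Hölder norm of order $r$ in time. On quasi-uniform designs, the minimax risk in trimmed Wasserstein distance is then of order
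$$n^{-1/2}+n^{-2s/d}+(n\log n)^{-(1+r)s/(2s+d)}.$$
Thus the parametric rate is attainable exactly when $s\ge d/4$ and $rs\ge d/2$. Without densities, and with covariate smoothness measured in total variation, the minimax risk in the full Wasserstein distance for survival up to the horizon is of order $(n\log n)^{-s/(4s+2d)}$. Our estimator uses neighborhoods of a different size for each frequency of the quantile function. Applying the original method to equal covariate bins cannot improve on $n^{-2/(d+2)}$.

Keywords: Fréchet regression, higher-order bias correction, minimax rate, right censoring, Wasserstein barycenter

## 1 Introduction

A central task of survival analysis is to describe how the whole distribution of a lifetime changes with patient characteristics. Zhou and Müller (2025) proposed Wasserstein-Kaplan-Meier (WKM) regression for this purpose. It computes a Kaplan-Meier curve in each subgroup and uses these curves as responses in Fréchet regression (Petersen and Müller, 2019). Its target remains meaningful when the survival distributions deviate from any linear or proportional hazards model.

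The method requires many subjects with identical covariates. Its convergence theorem lets the subgroup sizes diverge, and its applications cut age and income into two or three categories. Such cutting changes the target, because a category mixes the distributions of its members, whereas Wasserstein regression averages their quantiles. Finer categories reduce this error but increase the bias of the Kaplan-Meier quantiles. We ask what can be achieved from the ungrouped data, with one subject per covariate value.

Existing optimality theory concerns uncensored replicates. Bigot et al. (2018) bounded the risk of barycenter estimators based on $m$ draws from each of $n$ random distributions, and Peng et al. (2026) showed that the barycenter is generally not identified for bounded $m$. The closest result is that of Bourarach et al. (2026), who obtained the minimax rate $n^{-1/2}+m^{-(1+r)}+(m\log n)^{-(1+r)/2}$ for positive densities of smoothness $r$, and its counterpart without densities. These rates give no consistency at $m=1$. With continuous covariates, one can average local estimators such as that of Beran (1981). For uncensored data, Chaudhuri et al. (1997) obtained root-$n$ estimators of average quantile derivatives at a fixed level under high smoothness. We know of no minimax result for the Wasserstein regression function in this setting, even for the barycenter without censoring.

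We make three contributions. First, we find the minimax rate on quasi-uniform designs, including its logarithmic factor, for every dimension and every positive smoothness. We treat a regular model, with smooth positive densities and a trimmed metric, and a rough model, with no densities and the full metric for restricted survival times. Both assume covariate smoothness of survival and censoring, and a positive at-risk probability at the horizon. Second, in the interior of the parametric regime, we prove asymptotic linearity and, for random covariates, a Gaussian limit. Third, we show that WKM on equal bins misses the parametric rate whenever $d\ge3$, however smooth the model is.

Our construction splits the map from the law of a censored observation to its survival quantile function into polynomial frequency bands. The band at frequency $k$ is estimated from about $k^2/\log k$ neighbors, so no single subgroup size is ever chosen.

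Several ingredients have precedents. Unbiased estimation of polynomial approximations, and the resulting logarithmic gain, go back to Lepski et al. (1999). Han et al. (2020) obtained matching lower bounds under integrated smoothness, and Bourarach et al. (2026) used polynomial estimators and affine least favorable families for barycenters. Our corrections follow the ideas of higher-order influence functions and separate nuisance samples (Robins et al., 2008; Newey and Robins, 2018). The telescoping resembles multilevel Monte Carlo (Giles, 2008). The threshold $d/4$ is familiar from integral functionals (Birgé and Massart, 1995), and the rate $n^{-2s/d}$ from variance estimation (Wang et al., 2008). A trade-off between the smoothness of a functional and that of its argument appears in Ibragimov et al. (1986).

Section 2 defines the target and the models. Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

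## 2 Preliminaries

Subject $i=1,\dots,n$ has a covariate $x_i\in[0,1]^d$, which is nonrandom until Corollary 1. The survival time $T_i\ge0$ has a continuous distribution function $F_i$, and the censoring time is $C_i$. All these times are independent. We observe $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$. Time is scaled so that the horizon is one, and $Q_i$ is the quantile function of $\min(T_i,1)$.

For an interval $\mathcal U\subset(0,1)$, let $\|\cdot\|$ be the norm of $L^2(\mathcal U)$. The corresponding distance $d_{\mathcal U}$ between quantile functions is the trimmed Wasserstein distance (Munk and Czado, 1998).

Let $Z_i$ be predictors of fixed dimension, for example some coordinates of $x_i$, with sample mean $\bar Z$ and sample covariance $\hat\Sigma$. Put
$$\hat w_i(z)=1+(Z_i-\bar Z)^{\mathrm T}\hat\Sigma^{-1}(z-\bar Z),\qquad B_z=\frac1n\sum_{i=1}^n\hat w_i(z)Q_i .$$
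The target $\tilde m(z)$ is the Fréchet regression fit to the true distributions under $d_{\mathcal U}$. Its quantile function is the $L^2$ projection of $B_z$ onto the nondecreasing functions from $\mathcal U$ to $[0,1]$. In particular, $\tilde m(\bar Z)$ is the barycenter.

We encode an observation as a pair consisting of a measure and a function on $[0,1]$:
$$O_i=\big(\delta_i\mathbf 1\{Y_i\in\cdot\},\ \mathbf 1\{Y_i\ge\cdot\}\big),\qquad \vartheta_i=EO_i=(H_i,R_i).$$
Let $\mathbb V$ be the space of pairs $\vartheta=(H,R)$, possibly complex, normed by the total variation of $H$ plus the supremum of $|R|$. With $v(u)=-\log(1-u)$,
$$\Lambda(\vartheta)(t)=\int_{[0,t]}\frac{dH}{R},\qquad Q_i(u)=\int_0^1\mathbf 1\{\Lambda(\vartheta_i)(t)<v(u)\}\,dt. \tag{1}$$

Fix a large constant $L$. Each of our two models specifies a norm $\|\cdot\|_{\mathbb S}\ge\|\cdot\|_{\mathbb V}$, a set $\mathcal P$ of pairs generated by survival and censoring distributions, and an exponent $\alpha$.

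**Regular model.** Fix $r>0$ and $\mathcal U=[u_0,u_1]\subset(0,1)$. The measure $H$ has a density $H'$, and $\|\vartheta\|_{\mathbb S}=\|H'\|_{C^r}+\|R\|_{C^r}$. Here $C^r$ is the Hölder space on $[0,1]$, with a Lipschitz derivative of order $r-1$ when $r$ is an integer. The set $\mathcal P$ is defined by
$$\|\vartheta\|_{\mathbb S}\le L,\qquad H'\ge1/L,\qquad R(1)\ge1/L,\qquad F(1)\ge u_1+1/L.$$
We set $\alpha=1+r$.

**Rough model.** Here $\mathbb S=\mathbb V$, and $\mathcal P$ is defined by $R(1)\ge1/L$ alone. All quantile functions equal one above $1-1/L$. We take $\mathcal U=(0,1-1/L]$ and extend fits by one, so that $d_{\mathcal U}$ is the full Wasserstein distance. We set $\alpha=1/2$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model and of the conditions in Section 4. For a random function $V$, write $\|V\|_2=(E\|V\|^2)^{1/2}$.

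## 3 Methodology

### 3.1 Polynomial expansion of the quantile map

In the construction and in the upper bounds, we replace $r$ by $\min(r,2)$. This costs nothing, since $n^{-3s/(2s+d)}\le n^{-1/2}+n^{-2s/d}$ for all $s>0$. Set
$$\gamma=\min(r,1/2),\quad\alpha_0=1+\gamma\quad\text{(regular)},\qquad \gamma=\min\{1/2,d/(2s)\},\quad\alpha_0=1/2\quad\text{(rough)}.$$

Let $\kappa$ be a kernel whose Fourier transform is smooth, real, even, supported in $[-1,1]$ and equal to one near zero. Then $\Phi(y)=\int_{-\infty}^y\kappa$ is entire. Let $\Phi_k$ be its Taylor polynomial at zero of degree $\lceil A_0k\rceil$, where $A_0$ is a large constant. For $k=2,4,8,\dots$, we approximate (1) by
$$\Lambda_k(\vartheta)(t)=\int_{[0,t]}\sum_{0\le j\le\sqrt k}(1-R)^j\,dH,\qquad \Theta_k(\vartheta)(u)=\int_0^1\Phi_k\big(k\{v(u)-\Lambda_k(\vartheta)(t)\}\big)\,dt.$$
Put $\Theta_1=0$ and $D_k=\Theta_k-\Theta_{k/2}$. Each band $D_k$ is a polynomial from $\mathbb V$ to $L^2(\mathcal U)$ of degree $O(k^{3/2})$.

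**Lemma 1.** *There is $\rho_0\in(0,1/2]$ such that, for every real $\vartheta$ within $\mathbb S$-distance $\rho_0$ of $\mathcal P$ and every $m\ge0$,*
$$\|D_k^{(m)}(\vartheta)[\zeta_1,\dots,\zeta_m]\|\le C^{m+1}(k+m)^m\min\Big\{k^{-\alpha}\prod_j\|\zeta_j\|_{\mathbb S},\ k^{-\alpha_0}\prod_j\|\zeta_j\|_{\mathbb V}\Big\}.$$
*Moreover, $\|\Theta_k(\vartheta_i)-Q_i\|\lesssim k^{-\alpha}$ when $\vartheta_i\in\mathcal P$.*

The first bound in the minimum will control bias, and the second will control sampling noise.

Write a polynomial of degree at most $N$ as $P(\vartheta)=\sum_mP_m[\vartheta,\dots,\vartheta]$, with $P_m$ symmetric and $m$-linear. Its polar form is the U-statistic
$$P\langle\xi_1,\dots,\xi_N\rangle=\sum_m\binom Nm^{-1}\sum_{|S|=m}P_m[\xi_j:j\in S].$$
This is the unique symmetric function that is affine in each argument and equals $P$ on the diagonal. It can therefore be computed from the Taylor expansion of $P$ about any point.

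All multilinear forms below are sums of iterated integrals. By Fubini's theorem, expectations can be taken separately in independent arguments. The next lemma allows those arguments to have different means.

**Lemma 2.** *Let $\Gamma$ be such a symmetric $m$-linear form with values in $L^2(\mathcal U)$ and norm at most one, with respect to either $\mathbb S$ or $\mathbb V$. Let $\zeta_1,\dots,\zeta_N$ be real, independent and bounded by $\sigma$ in the same norm, with $\sum_jE\zeta_j=0$. For $1\le m\le N/4$,*
$$\Big\|\binom Nm^{-1}\sum_{|S|=m}\Gamma[\zeta_j:j\in S]\Big\|_2\le\big(C\sigma\sqrt{m/N}\big)^m .$$

### 3.2 The estimator

We replace exact replicates by interpolated ones. List the subjects so that those in any dyadic cube are consecutive, and color them cyclically with three colors.

Choose points in the interior of $[0,1]^d$ that are unisolvent for polynomials of degree less than $s$. Around them, fix disjoint dyadic cubes $E_1,\dots,E_q$ so small that any selection of one point from each is unisolvent, with uniformly bounded Lagrange polynomials.

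Let $N\ge N_0$, where $N_0$ is the design resolution in Condition (C1) below. Let $\mathcal C_N(i)$ be the smallest dyadic cube containing $x_i$ whose volume is at least $A_1N/n$. For a large constant $A_1$, each rescaled copy of $E_l$ in this cube contains at least $N$ subjects of each color. The whole cube contains $O(N)$ subjects.

From a given color we can therefore form $N$ disjoint unisolvent sets. Interpolate the observations on each set and evaluate at $x_i$. We call the resulting $N$ independent elements of $\mathbb V$ *pseudo-replicates* at $x_i$. Their $\mathbb V$-norms are bounded by a constant.

**Algorithm 1: Multiscale Wasserstein survival regression**

1. Let $K$ be the largest power of two not exceeding $(n\log n)^{s/(2s+d)}$. For a large constant $A$ and $k=2,4,\dots,K$, set
$$N_k=\big\lceil\max(N_0,Ak^2/\log k)\big\rceil,\qquad N_k'=\big\lceil\max(N_0,Ak^{2-\gamma/2}/\log k)\big\rceil.$$
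2. For each $i$ and $k$, use the two colors other than that of $i$. From one, form pseudo-replicates $\xi_1,\dots,\xi_{N_k}$ at $x_i$. From the other, form $N_k'$ pseudo-replicates at $x_i$, with average $\xi'$.
3. Set $\hat D_{ki}=P\langle\xi_1,\dots,\xi_{N_k}\rangle$, where
$$P(\vartheta)=D_k(\vartheta)+D_k'(\vartheta)[O_i-\vartheta]+\tfrac12D_k''(\vartheta)[O_i-\vartheta,\xi'-\vartheta].$$
4. Set $\hat Q_i=\sum_{k\le K}\hat D_{ki}$ and $\hat B_z=n^{-1}\sum_i\hat w_i(z)\hat Q_i$. Project $\hat B_z$ onto the nondecreasing functions from $\mathcal U$ to $[0,1]$ to obtain $\hat m(z)$.

An individual $\hat Q_i$ is noisy. Its purpose is to have very small bias, so that averaging over subjects is effective.

## 4 Theory

Fix $s>0$ and a finite $p\ge4+d/s$. We use the following conditions.

**(C1)** For some $1\le N_0\le\log^2n$, every dyadic cube of volume $V\ge N_0/n$ contains between $nV/L$ and $LnV$ design points. Also, $|Z_i|\le L$, and the eigenvalues of $\hat\Sigma$ are at least $1/L$.

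**(C2)** Every $\vartheta_i$ belongs to $\mathcal P$. There are $\mathbb S$-valued polynomials $P_i$ of degree less than $s$ and numbers $M_i\ge0$ such that
$$\|\vartheta_j-P_i(x_j)\|_{\mathbb S}\le M_i|x_j-x_i|^s\quad\text{for all }i,j,\qquad \frac1n\sum_iM_i^p\le L^p .$$

We call a design *quasi-uniform* if (C1) holds with $N_0\le L$ and the points are separated by at least $n^{-1/d}/L$. Regular grids are examples.

Condition (C2) is a Hölder condition whose local constant need only be bounded on average. In the regular model, the smoothness requirement holds if the survival density and the censoring survival function are $s$-Hölder maps from the covariate space into $C^r$. It is thus a mixed smoothness condition. No closeness of $Q_i$ to a linear function of $Z_i$ is assumed.

**Theorem 1.** *In either model, under (C1) and (C2), for all sufficiently large $n$,*
$$E\sup_{|z|\le L}d_{\mathcal U}\{\hat m(z),\tilde m(z)\}\lesssim n^{-1/2}+(N_0/n)^{2s/d}+(n\log n)^{-\alpha s/(2s+d)}. \tag{2}$$

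**Theorem 2.** *In either model, let $L$ and then $n$ be sufficiently large. For every design satisfying (C1),*
$$\inf_{\check m}\sup_{(\mathrm{C2})}E\,d_{\mathcal U}\{\check m,\tilde m(\bar Z)\}\gtrsim n^{-1/2}+(n\log n)^{-\alpha s/(2s+d)},$$
*where the infimum is over all estimators. For quasi-uniform designs, $n^{-2s/d}$ can be added to the right side. If (C2) is strengthened to $\max_iM_i\le L$, these bounds hold with the term containing $\log n$ multiplied by $n^{-\varepsilon}$, for any fixed $\varepsilon>0$.*

On quasi-uniform designs, the minimax rate in the regular model is therefore as follows.

| Region | Minimax rate |
|---|---|
| $s\ge d/4$ and $r\ge d/(2s)$ | $n^{-1/2}$ |
| $s<d/4$ and $r\ge1+4s/d$ | $n^{-2s/d}$ |
| $r<\min\{d/(2s),\,1+4s/d\}$ | $(n\log n)^{-(1+r)s/(2s+d)}$ |

The criterion for the parametric rate is the same for ordinary Hölder balls. In the rough model, the rate is $(n\log n)^{-s/(4s+2d)}$ for every design satisfying (C1).

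For the limit theory, let $\lambda_i$ be the hazard of $T_i$. The usual influence function of a Kaplan-Meier quantile is
$$\psi_i(u)=-\frac1{\lambda_i\{Q_i(u)\}}\left[\frac{\delta_i\mathbf 1\{Y_i\le Q_i(u)\}}{R_i(Y_i)}-\int_0^{\min\{Y_i,Q_i(u)\}}\frac{\lambda_i(t)}{R_i(t)}\,dt\right].$$

**Theorem 3.** *In the regular model, assume (C1), (C2), $s>d/4$ and $rs>d/2$. Run Algorithm 1 with $N_0=\log^2n$. Then, uniformly over these conditions and $|z|\le L$,*
$$\Big\|\hat B_z-B_z-\frac1n\sum_i\hat w_i(z)\psi_i\Big\|_2=o(n^{-1/2}).$$

For random covariates, let $w(Z,z)$ be the population version of $\hat w_i(z)$. Put $B_z^*=E\{w(Z_1,z)Q_1\}$, and let $m(z)$ be its projection. This is the population target of WKM regression under $d_{\mathcal U}$.

**Corollary 1.** *Let the $x_i$ be i.i.d. with an unknown density bounded away from zero and infinity. Let $Z_i$ be a bounded function of $x_i$ with nonsingular covariance. Suppose that $\vartheta_i=\vartheta(x_i)\in\mathcal P$ for an $s$-Hölder map into $\mathbb S$, and take $N_0=\log^2n$. Then $\sup_{|z|\le L}d_{\mathcal U}\{\hat m(z),m(z)\}$ is bounded in probability at the rate (2).*

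*In the regular model with $s>d/4$ and $rs>d/2$, the function $\sqrt n(\hat B_z-B_z^*)$ converges weakly in $L^2(\mathcal U)$ to a centered Gaussian element with the covariance of*
$$w(Z_1,z)\{Q_1-B_{Z_1}^*+\psi_1\}.$$

No smoothness of the covariate density is needed. The last result shows what is lost by using one subgroup size.

**Proposition 1.** *Consider the regular model on a regular grid, with any $s,r>0$ and large $L$. Partition the grid into congruent cubes of $N$ points, and apply WKM to these subgroups at $z=\bar Z$. For every deterministic choice of $N$, the worst-case risk under (C2) is at least $cn^{-2/(d+2)}$.*

For example, when $d=4$, $s=2$ and $r=1$, Algorithm 1 attains $n^{-1/2}$, whereas binned WKM cannot improve on $n^{-1/3}$.

## 5 Discussion

Under smooth covariate effects, Wasserstein survival regression can be carried out without replicated covariates, and often at the parametric rate. Two separate obstacles can prevent that rate. Variation between adjacent design points is invisible in the data but changes the average quantile at second order. Fine oscillations in time interact with covariate effects that are too small to estimate. These obstacles give the second and third terms of (2).

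The estimator establishes what is statistically possible. It uses the smoothness indices and model constants, and we give no efficient algorithm for its high-order U-statistics. For random designs, we do not claim that the middle term of (2) is sharp when it dominates, since unusually close design points may help. The regular model excludes extreme quantile levels. Finally, all heterogeneity in our target is indexed by observed covariates, and latent subgroup effects are not covered.

# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Proof of Lemma 1

*Proof.* Choose $\rho_0$ so small that $|1-R|\le1-1/(2L)$ for all complex pairs within $\mathbb V$-distance $2\rho_0$ of $\mathcal P$. In the regular model, also require $H'\ge1/(2L)$ and $\Lambda(1)\ge v(u_1)+1/(2L)$ for the real pairs in the lemma.

Fix such a real pair $\vartheta$ and write $\Lambda=\Lambda(\vartheta)$. Let $\zeta$ be complex, with norm at most $\rho\le\rho_0$ in $\mathbb S$ or in $\mathbb V$. By (1), the function $g=\Lambda(\vartheta+\zeta)-\Lambda$ has supremum and total variation at most $C\rho$. In the regular model with the $\mathbb S$-norm, also $\|g\|_{C^r}\le C\rho$.

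Define $\Psi_k$ like $\Theta_k$, with $\Phi$ and $\Lambda$ in place of $\Phi_k$ and $\Lambda_k$. The derivatives of $\Phi$ at zero are uniformly bounded, so $|\Phi_k-\Phi|\le Ce^{-k}$ on the relevant disc of radius $Ck$ when $A_0$ is large. Also $|\Lambda_k-\Lambda|\le Ce^{-c\sqrt k}$ at $\vartheta+\zeta$, and $|\Phi'(y)|\le Ce^{|\operatorname{Im}y|}$. Hence
$$\|(\Theta_k-\Psi_k)(\vartheta+\zeta)\|\le Ck^{-3}e^{Ck\rho}. \tag{3}$$

Put $\varphi(y)=\Phi(y)-\Phi(y/2)$. Its Fourier transform is smooth, is supported in $[-1,1]$, and vanishes near zero. Thus all moments of $\varphi^{(m)}$ vanish, and $|\varphi^{(m)}(y)|\le C2^m(1+|y|)^{-4}$ on $\mathbb R$. Taylor expansion gives
$$(\Psi_k-\Psi_{k/2})(\vartheta+\zeta)=\sum_{m\ge0}\frac{(-k)^m}{m!}I_m,\qquad I_m(v)=\int_0^1\varphi^{(m)}(k\{v-\Lambda(t)\})g(t)^m\,dt.$$
The $L^2$ norms in $u$ and $v$ are equivalent on $\mathcal U$. In the rough model, Minkowski's inequality gives $\|I_m\|\le C(C\rho)^mk^{-1/2}$.

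In the regular model, $q=\Lambda^{-1}$ is bounded in $C^{1+r}$, and
$$I_m(v)=\int\varphi^{(m)}(k(v-y))a_m(y)\,dy,\qquad a_m=(g\circ q)^mq'\,\mathbf 1_{[0,\Lambda(1)]}.$$
The levels $v(u)$ stay away from $0$ and $\Lambda(1)$. With the $\mathbb S$-norm, $a_m(y)$ therefore differs from its Taylor polynomial at $v$ by at most $C(C\rho)^m|y-v|^r$, for all real $y$. The vanishing moments yield $\|I_m\|\le C(C\rho)^mk^{-1-r}$.

With the $\mathbb V$-norm, $a_m$ is the product of a compactly supported function of bounded variation and a Hölder function. Consequently,
$$\|a_m(\cdot+y)-a_m\|_{L^2(\mathbb R)}\le C(C\rho)^m|y|^\gamma.$$
Since $\int\varphi^{(m)}=0$, this gives $\|I_m\|\le C(C\rho)^mk^{-1-\gamma}$.

Summing over $m$ and using (3), we obtain
$$\|D_k(\vartheta+\zeta)\|\le Ck^{-\alpha}e^{Ck\rho}$$
for the $\mathbb S$-norm, and the same bound with $\alpha_0$ for the $\mathbb V$-norm. For $k=2$ these bounds are immediate.

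For unit vectors $\zeta_j$, apply Cauchy's formula to $D_k(\vartheta+\sum_jz_j\zeta_j)$ on the polydisc $|z_j|\le\rho_0/(k+m)$. There we can take $\rho\le\rho_0$ with $k\rho\le m$, which proves the derivative bounds. Finally, $\Psi_k(\vartheta_i)\to Q_i$ in $L^2$ by bounded convergence. The last assertion follows from (3) by summing the bounds for $m=0$. □

### S.1.2 Proof of Lemma 2

*Proof.* Take $\sigma=1$ and write $e_j=E\zeta_j$. Let $I$ be a set of at most $m$ indices, and let $G$ be a scalar $t$-linear form of norm at most one, with $t\le2m$. We claim that
$$\Big|\sum_{j_1,\dots,j_t\notin I\ \text{distinct}}G[e_{j_1},\dots,e_{j_t}]\Big|\le e^{2m}(2\sqrt{mN})^t. \tag{4}$$

The indicator that the indices are distinct equals
$$\sum_{\varpi}\operatorname{sgn}(\varpi)\mathbf 1\{j\text{ is constant on each cycle of }\varpi\},$$
where $\varpi$ ranges over permutations of $t$ elements. A fixed point contributes a factor at most $m$, because $\sum_{j\notin I}e_j=-\sum_{j\in I}e_j$. Any longer cycle contributes a factor at most $N$. By the generating function for cycles, the left side of (4) is at most
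$$t!\,y^{-t}\exp\Big(my+N\sum_{a\ge2}y^a/a\Big)$$
for any $y\in(0,1)$. Taking $y=\sqrt{m/N}\le1/2$ proves (4).

Now expand the expected squared norm of the sum of $\Gamma$ over ordered distinct $m$-tuples. For two tuples with $l$ common indices, there are at most $\binom ml^2l!N^l$ choices of the positions and values of those indices. Condition on the corresponding variables. Each of the other $2(m-l)$ variables appears once and can be replaced by its mean, so (4) applies. The total is at most
$$\sum_{l=0}^m\binom ml^2l!\,N^le^{2m}(4mN)^{m-l}\le(CmN)^m.$$
There are at least $(N/2)^m$ ordered tuples, and the lemma follows. □

### S.1.3 Proof of Theorem 1

*Proof.* Projection is a contraction, and $\hat w_i(z)$ is affine in $z$ with bounded coefficients. It therefore suffices to bound $\|n^{-1}\sum_iw_i(\hat Q_i-Q_i)\|_2$ for deterministic $|w_i|\le1$.

*Expansion.* Fix $i$ and $k$, and write $N=N_k$, $N'=N_k'$ and $\beta=s/d$. Polynomial reproduction and (C2) give
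$$\|E\xi_j-\vartheta_i\|_{\mathbb S}\le\epsilon_i:=CM_i(N/n)^\beta,\qquad \|E\xi'-\vartheta_i\|_{\mathbb S}\le\epsilon_i':=CM_i(N'/n)^\beta\le\epsilon_i.$$
The choice of $K$ ensures that $(N/n)^\beta\lesssim1/K$. Since $M_i\le Ln^{1/p}$ and $p\ge4+d/s$, we have, uniformly in $k\le K$,
$$\max_i\epsilon_i\to0,\qquad \frac1n\sum_i(1+k\epsilon_i)^4\lesssim1. \tag{5}$$
Thus Lemma 1 applies on the segment from $\vartheta_i$ to $\bar\vartheta=N^{-1}\sum_jE\xi_j$.

For $l=0,1,2$, define
$$U_m[a_1,\dots,a_l]=\frac1{m!}\binom Nm^{-1}\sum_{|S|=m}D_k^{(m+l)}(\bar\vartheta)\big[a_1,\dots,a_l,(\xi_j-\bar\vartheta)_{j\in S}\big].$$
Put $a=O_i-\bar\vartheta$ and $a'=\xi'-\bar\vartheta$. Expanding the polynomial of Step 3 about $\bar\vartheta$ gives
$$\hat D_{ki}=\sum_{m\ge0}\Big\{\frac{(m-1)(m-2)}2U_m+\Big(1-\frac m2\Big)U_m[a]-\frac m2U_m[a']+\frac12U_m[a,a']\Big\}. \tag{6}$$
All sums over $m$ stop at the degree of $D_k$, so that $m/N\le C/A$.

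For deterministic arguments, Lemmas 1 and 2 imply
$$\|U_m[a_1,\dots,a_l]\|_2\le t_mk^{l-\alpha_0}\prod_j\|a_j\|_{\mathbb V},\qquad t_m=\frac{C^{m+1}(k+m)^m}{m!}\Big(\frac mN\Big)^{m/2}. \tag{7}$$
Applying the same lemmas to the deterministic vectors $E\xi_j-\bar\vartheta$ gives
$$\|EU_m[a_1,\dots,a_l]\|\le t_m\epsilon_i^mk^{l-\alpha}\prod_j\|a_j\|_{\mathbb S}. \tag{8}$$

Let $y=k/\sqrt N$, so that $y^2\le A^{-1}\log k$. For $m\ge1$,
$$(1+m)^2t_m\le(Cy/\sqrt m)^m+(C\sqrt{m/N})^m,$$
with $C$ independent of $A$. For large $A$, the sum over $m\ge1$ is at most $Cye^{Cy^2}$. We can therefore fix $A$ so that
$$\sum_{m\ge0}(1+m)^2t_m\lesssim k^{\gamma/8},\qquad \sum_{m\ge1}(1+m)^2t_m\lesssim k^{1+\gamma/8}N^{-1/2}. \tag{9}$$

*Bias.* The variables $a$, $a'$ and $(\xi_j)$ use different colors and are independent. The expectation of the $m=0$ term of (6) is
$$D_k(\bar\vartheta)+D_k'(\bar\vartheta)[Ea]+\tfrac12D_k''(\bar\vartheta)[Ea,Ea'].$$
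Here $Ea=\vartheta_i-\bar\vartheta$ and $\|Ea'-Ea\|_{\mathbb S}\le\epsilon_i'$. By Taylor's theorem and Lemma 1, this expression differs from $D_k(\vartheta_i)$ by at most $Ck^{-\alpha}(k^2\epsilon_i\epsilon_i'+k^3\epsilon_i^3)$.

The $m=1$ term has mean zero. By (8) and (9), the remaining terms contribute at most $Ck^{-\alpha+\gamma/8}\epsilon_i^2(1+k\epsilon_i)^2$. Hence
$$\|E\hat D_{ki}-D_k(\vartheta_i)\|\lesssim k^{-\alpha}\big(k^2\epsilon_i\epsilon_i'+k\epsilon_i^2+k^3\epsilon_i^3\big). \tag{10}$$

We average (10) over $i$ and sum over dyadic $k\le K$. Put $e_0=(N_0/n)^\beta$. Then
$$(N_k/n)^\beta\lesssim e_0k^{2\beta},\qquad (N_k'/n)^\beta\lesssim e_0k^{2\beta-\gamma\beta/2}.$$
With $c_1=\min(1,\gamma\beta/2)$, the first two terms of (10) contribute at most a constant times
$$e_0^2\sum_kk^{2+4\beta-\alpha-c_1}\lesssim e_0^2+(e_0K^{1+2\beta})^2K^{-\alpha-c_1/2}\lesssim e_0^2+K^{-\alpha}.$$
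The last step uses $e_0K^{1+2\beta}\le(N_0\log n)^\beta$. Since $\alpha\le3$, the cubic term contributes at most a constant times
$$\sum_kk^{3-\alpha}\Big\{e_0^3+\Big(\frac{k^2}{n\log k}\Big)^{3\beta}\Big\}\lesssim K^{-\alpha}\{(Ke_0)^3\log n+1\}\lesssim K^{-\alpha}.$$
Adding the approximation error from Lemma 1 gives
$$\frac1n\sum_i\|E\hat Q_i-Q_i\|\lesssim e_0^2+K^{-\alpha}. \tag{11}$$

*Variance.* In (6), substitute $a=Ea+(O_i-\vartheta_i)$. Write $\hat D_{ki}=V_i+V_i'$, where $V_i$ collects the terms containing $O_i-\vartheta_i$.

The variable $a'-Ea'$ is an average of $N'$ independent, centered and bounded terms. By linearity and orthogonality, it contributes a factor $C/\sqrt{N'}$ when used as an argument in (7). It follows from (9) that
$$\|V_i\|_2\lesssim k^{1-\alpha_0+\gamma/8}\big(1+k\epsilon_i+k/\sqrt{N'}\big).$$
Every random term of $V_i'$ either has $m\ge1$ or contains $a'-Ea'$. Therefore
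$$\|V_i'-EV_i'\|_2\lesssim k^{1-\alpha_0+\gamma/8}(1+k\epsilon_i)^2/\sqrt{N'}.$$

Within one color, the $V_i$ are independent and centered given the other two colors. Each $V_i'$ depends only on the data in $\mathcal C_N(i)$, which contains $\mathcal C_{N'}(i)$. The cubes $\mathcal C_N(i)$ partition the sample into independent sets of $O(N)$ subjects. Using (5),
$$\Big\|\frac1n\sum_iw_i(\hat D_{ki}-E\hat D_{ki})\Big\|_2\lesssim\frac{k^{1-\alpha_0+\gamma/8}}{\sqrt n}\Big(1+\frac{k+\sqrt N}{\sqrt{N'}}\Big)\lesssim\frac{k^{1-\alpha_0+\gamma/2}}{\sqrt n}. \tag{12}$$

In the regular model the exponent of $k$ is $-\gamma/2$, so the sum over $k$ is $O(n^{-1/2})$. In the rough model the sum is $O(n^{-1/2}K^{(1+\gamma)/2})=O(K^{-1/2})$, because $\gamma<d/s$. Together with (11), this proves (2). □

### S.1.4 Proof of Theorem 2

*Proof.* We use uncensored submodels and the standard reduction to testing two priors. Suppose that the prior means of $B_{\bar Z}$ are at distance $\Delta$. Suppose also that, under each prior, with probability at least $0.9$, Condition (C2) holds and $B_{\bar Z}$ is within $\Delta/4$ of its mean. If the total variation distance between the two data mixtures tends to zero, then the minimax risk is at least $c\Delta$.

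Given a continuous distribution function $F_0$ with quantile function $Q_0$, and $g\in C_c^\infty(0,1)$, put
$$F^a=F_0+a\,g(F_0)$$
for small $|a|$. The associated pair $\vartheta^a$ is affine in $a$. The likelihood ratio relative to $F_0$ is $1+ag'(U)$, where $U=F_0(T)$ is uniform under $F_0$.

In the regular model, let $u_2=(1+u_1)/2$. We use either $Q_0(u)=u/u_2$ or, for small $b>0$,
$$Q_0(u)=u/u_2+b^{1+r}\sin(2u/b). \tag{13}$$
These functions and their inverses are bounded in $C^{1+r}$, uniformly in $b$. In the rough model we use
$$Q_0(u)=u+\tfrac14\mathbf 1\{u>1/4\}. \tag{14}$$
In all cases, for large $L$ and small $|a|,|a'|$, we have $\vartheta^a\in\mathcal P$ and $\|\vartheta^a-\vartheta^{a'}\|_{\mathbb S}\lesssim|a-a'|$.

*The first two terms.* These matter only in the regular model. Take $Q_0(u)=u/u_2$ and $g(u)=u$ near $\mathcal U$. On $\mathcal U$, the quantile function of $F^a$ is
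$$Q^a(u)=\frac{u}{u_2(1+a)}. \tag{15}$$
The two choices $a_i\equiv0$ and $a_i\equiv cn^{-1/2}$ have bounded Kullback-Leibler divergence. Le Cam's two-point bound gives the rate $n^{-1/2}$.

On a quasi-uniform design, compare $a_i\equiv0$ with independent symmetric signs $a_i=\pm\epsilon$, where $\epsilon=cn^{-s/d}$. By separation, (C2) holds with constant $P_i$ and $M_i\le L$. The two data mixtures are identical. By (15), the mean targets differ by order $\epsilon^2$, whereas the prior fluctuation is $O(\epsilon n^{-1/2})$. This proves the bound $n^{-2s/d}$ whenever it exceeds $n^{-1/2}$.

*Priors for the third term.* For a large even integer $J$, let
$$\pi(\theta)\propto\Big\{\frac{\sin(\theta/J)}{\theta/J}\Big\}^J,\qquad \pi_\pm(\theta)=\pi(\theta)(1\pm\cos2\theta).$$
The characteristic function $\hat\pi$ is nonnegative and supported in $[-1,1]$. Hence $\pi_\pm$ are symmetric probability densities.

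Let $\theta_*=n^{\varepsilon'}$ for a small $\varepsilon'>0$, and replace a draw by zero if its absolute value exceeds $\theta_*$. Choose $J>p+1$ so large that this has probability $O(\theta_*^{1-J})=O(n^{-3})$.

Partition the covariate space into dyadic cubes of side $h$, indexed by integer vectors $j$. Let $\chi_j$ be rescaled copies of a smooth bump with values in $[0,1]$, supported inside cube $j$ and equal to one on the concentric cube of side $h/2$. Set
$$a(x)=b\sum_j\theta_j\chi_j(x),\qquad b=c_2(n\log n)^{-s/(2s+d)},\qquad C_2b^{1/s}\le h<2C_2b^{1/s}.$$
The $\theta_j$ are independent draws from one of the truncated priors, and subject $i$ has distribution $F^{a(x_i)}$. Note that $\sup|a|\le b\theta_*\to0$.

To check (C2), use the Taylor polynomial of $a$ at $x_i$, and let $j(i)$ index the cube containing $x_i$. Every other bump vanishes to all orders at $x_i$, and its support is at distance at least $h(|j-j(i)|_\infty-1)$. We can thus take
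$$M_i\le Cbh^{-s}\max_j|\theta_j|\,(1+|j-j(i)|)^{-s}.$$
Since $sp>d$, it follows that $EM_i^p\le CC_2^{-sp}$. For large $C_2$, Markov's inequality shows that (C2) holds with probability at least $0.95$.

Each cube contains at most $N=Lnh^d$ subjects. Having fixed $C_2$, we can make $Nb^2\log n$ an arbitrarily small constant by decreasing $c_2$.

*Indistinguishability.* The likelihood ratio in cube $j$ is the polynomial
$$p_\theta=\prod_i\{1+b\theta\chi_j(x_i)g'(U_i)\}.$$
For complex $\theta$ with $|\operatorname{Re}\theta|\le\theta_*$ and $\operatorname{Im}\theta=y$, each factor has real part at least $1/2$. Its modulus exceeds its real part by at most $Cb^2y^2$. Therefore
$$E_0|p_\theta|\le e^{CNb^2y^2},\qquad\text{while}\qquad |\pi(\theta)|\le Ce^{|y|}(1+|\theta|)^{-J}.$$

Up to an $L^1$ error of $O(n^{-3})$, the difference between the two mixture likelihoods is
$$2\operatorname{Re}\int_{-\theta_*}^{\theta_*}\pi(\theta)e^{2\mathrm i\theta}p_\theta\,d\theta.$$
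Move the contour to the other three sides of the rectangle of height $6\log n$. For small $c_2$, the integrand there has $L^1$ norm at most $Ce^{-y/2}(1+|\theta|)^{-J}$. The integral is thus $O(n^{-3})$ in $L^1$. There are at most $n$ independent cubes, so the full mixtures are at total variation distance $O(n^{-2})$.

*Separation in the regular model.* Use (13), with $g=1$ near $\mathcal U$, so that $Q^a(u)=Q_0(u-a)$ on $\mathcal U$. Write $\chi^{(i)}=\chi_{j(i)}(x_i)$. By symmetry of the priors, the difference of the mean targets is
$$b^\alpha\sin(2u/b)\,\frac1n\sum_i\big\{\hat\pi(2-2\chi^{(i)})+\hat\pi(2+2\chi^{(i)})\big\}+O(n^{-3}).$$
All summands are nonnegative. By (C1), a fixed fraction of the subjects have $\chi^{(i)}=1$, and their summands equal one.

We may assume $b^\alpha\gtrsim n^{-1/2}$, since otherwise the first lower bound suffices. Then $\Delta\gtrsim b^\alpha$. Since $Q_0$ is Lipschitz and the cubes are independent, the prior fluctuation is $O(b\sqrt{N/n})=o(n^{-1/2})$. The reduction gives the lower bound $cb^\alpha$.

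*Separation in the rough model.* Use (14), with $g=1$ near $[1/8,3/8]$, and restrict the loss to that interval. With $y=u-1/4$, the difference of the mean targets is, up to $O(n^{-3})$,
$$W(y)=\frac1{4n}\sum_i\int\mathbf 1\{b\theta\chi^{(i)}<y\}(\pi_+-\pi_-)(\theta)\,d\theta.$$
The $L^2$ norm of $W$ outside $|y|\le1/8$ is $O(n^{-3})$. Its Fourier transform has modulus
$$\frac1{4n|\omega|}\sum_i\big\{\hat\pi(b\omega\chi^{(i)}-2)+\hat\pi(b\omega\chi^{(i)}+2)\big\}.$$
This is at least $cb$ on an interval of length $c/b$ around $2/b$. Plancherel's identity gives $\Delta^2\gtrsim b$. The squared distance between $Q^a$ and $Q_0$ on the interval is $O(|a|)$, so the prior variance of the target is $O(bN/n)=o(b)$. This proves the lower bound $cb^{1/2}$.

Finally, to ensure $\max_iM_i\le L$, take $h\asymp C_2(b\theta_*)^{1/s}$ and $b=c_2(n\theta_*^{d/s}\log n)^{-s/(2s+d)}$. The argument is otherwise unchanged, and $\varepsilon'$ can be arbitrarily small. □

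### S.1.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The strict inequalities survive the replacement of $r$ by $\min(r,2)$, and they make the bias (11) $o(n^{-1/2})$. By (12), the centered bands with $k>k_0$ contribute $O(k_0^{-\gamma/2}n^{-1/2})$.

For fixed $k$, eventually $N=N'=\lceil N_0\rceil\to\infty$, and $t_m=O(N^{-m/2})$. The coefficients of $U_1$ and $U_0[a']$ in (6) vanish. Consequently,
$$\|V_i-D_k'(\vartheta_i)[O_i-\vartheta_i]\|_2=O(N^{-1/2}+\epsilon_i),\qquad \|V_i'-EV_i'\|_2=O(N^{-1}+\epsilon_iN^{-1/2}).$$
The independence arguments leading to (12) show that the centered bands with $k\le k_0$ sum to
$$\frac1n\sum_i\hat w_i(z)\Theta_{k_0}'(\vartheta_i)[O_i-\vartheta_i],$$
up to an error that is $o(n^{-1/2})$ in $\|\cdot\|_2$.

It remains to identify the limit in $k_0$. Put $q=\Lambda(\vartheta_i)^{-1}$ and $\dot g=\Lambda'(\vartheta_i)[O_i-\vartheta_i]$. Then
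$$\Psi_k'(\vartheta_i)[O_i-\vartheta_i](v)=-\int k\kappa(k(v-y))\,\dot g(q(y))\,q'(y)\,dy\longrightarrow-\dot g(q(v))\,q'(v)$$
in $L^2$, and the limit at $v=v(u)$ is $\psi_i(u)$. By (3) and Cauchy's formula, $\Theta_k'$ has the same limit. Lemma 1 now gives, uniformly,
$$\|\Theta_{k_0}'(\vartheta_i)[O_i-\vartheta_i]-\psi_i\|\lesssim k_0^{-\gamma}.$$
These differences are independent and centered. Letting $n\to\infty$ and then $k_0\to\infty$ completes the proof. □

*Proof of Corollary 1.* Chernoff's inequality, a union bound over the $O(n)$ relevant cubes, and the law of large numbers give (C1) with probability tending to one, for large $L$. Apply Theorems 1 and 3 conditionally on the design.

Since $B_z^*$ is affine in $z$,
$$B_z-B_z^*=\frac1n\sum_i\hat w_i(z)(Q_i-B_{Z_i}^*).$$
Both $Q_i-B_{Z_i}^*$ and $\psi_i$ are bounded and have mean zero after multiplication by any coordinate of $(1,Z_i)$. The difference $\hat w_i(z)-w(Z_i,z)$ is affine in $Z_i$, with coefficients $O_p(n^{-1/2})$ uniformly in $|z|\le L$. Replacing the empirical weights by population weights therefore costs $O_p(n^{-1})$. The central limit theorem in $L^2(\mathcal U)$ and the contraction property of projection give both assertions. □

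### S.1.6 Proof of Proposition 1

*Proof.* Use the uncensored family (15), with $a_i$ equal to a small constant times the first coordinate of $x_i$. This satisfies (C2) for every $s$.

The WKM estimate is the average of the cells' empirical quantile functions, so it is constant between multiples of $1/N$. The target is linear on $\mathcal U$, with slope bounded below. The error is therefore at least $c/N$. This settles $N=1$, so assume $N\ge2^d$.

Take a nonzero smooth function $\phi\ge0$ supported inside $\mathcal U$, and put $\bar\phi(y)=\int_y^1\phi$. For a cell with empirical distribution function $\hat F$ and restricted quantile function $\hat Q$,
$$\int\phi\,\hat Q=\int_0^1\bar\phi\{\hat F(t)\}\,dt.$$
If $\bar a$ is the cell mean of the $a_i$, then $E\hat F=F^{\bar a}$ and $\operatorname{var}\hat F(t)\le1/N$. Taylor's theorem gives
$$E\int\phi\,\hat Q=\int\phi\,Q^{\bar a}+O(1/N).$$

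By (15), the map $a\mapsto\int\phi\,Q^a$ is strongly convex. The within-cell variance of the $a_i$ is of order $(N/n)^{2/d}$. The risk is consequently at least $c(N/n)^{2/d}-C/N$. Combining this with the bound $c/N$ shows that the risk is at least a constant times
$$N^{-1}+(N/n)^{2/d}\gtrsim n^{-2/(d+2)}.\qquad\square$$
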